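\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\TV}{TV}
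\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp Rates for Fair Online Learning\\ via Blackwell Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated game proposed by Chzhen, Giraud and Stoltz for fair online learning, in which the Player sees a non-sensitive context, but not the sensitive one, before acting. Their approachability theorem assumes that the distribution of the contexts can be estimated in total variation, and its rate is the rate of this estimation. We remove the assumption and improve the rate. First, a single strategy approaches the target set under every distribution that satisfies Blackwell's condition. Second, suppose that the conditional law of the sensitive context is a $\beta$--H\"older function on $[0,1]^n$, bounded away from zero, and that Nature sees the sensitive context or $\beta>n/2$. Every payoff function of the actions and the sensitive context then has an exponent $\theta$ such that the minimax distance to the target after $T$ rounds is of order $T^{-\theta\beta/(2\beta+n)}$, up to the usual additive $T^{-1/2}$. The estimation rate corresponds to $\theta=1$. The exponents that occur are exactly the rationals in $[1,2]$ and $+\infty$. For group-wise unbiased forecasting, we prove that plug-in strategies are polynomially suboptimal.
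\end{abstract}

\section{Introduction}

A decision maker may have to treat several groups fairly without being told the group of the individual in front of her. Chzhen, Giraud and Stoltz~\cite{CGS} cast the sequential version of this problem as a game of approachability~\cite{Bla}, with contexts drawn from an unknown distribution $\bQ$. Their main result \cite[Theorem~1]{CGS} says that a Blackwell-type condition characterizes the approachable closed convex sets, provided that the Player has estimators $\hat\bQ_t$ with $\sum_t t^{-1}\sqrt{\E[\TV^2(\hat\bQ_t,\bQ)]}<\infty$. The distance to the target is then at most of order
\begin{equation}\label{eq:old}
\frac1{\sqrt T}+\frac1T\sum_{t<T}\sqrt{\E\bigl[\TV^2(\hat\bQ_t,\bQ)\bigr]}\,.
\end{equation}
The assumption is a real restriction: already on the real line, every sequence of estimators stays bounded away from some distribution in total variation~\cite{DG}. Moreover, when the assumption holds, the second term of~\eqref{eq:old} is a slow nonparametric rate.

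We show that the assumption is unnecessary (Theorem~\ref{th:univ}); this is the easier part of the article. Our main contribution is to identify what should replace the second term of~\eqref{eq:old}. It is $\omega(\eps_T)$, where $\eps_T$ is the rate for estimating the conditional law of the group, and $\omega$ is a \emph{second-order, one-sided} modulus of smoothness of the value of the one-shot game. The upper bound is Theorem~\ref{th:upper}. Theorem~\ref{th:sharp} matches it game by game and lists all the resulting exponents. In several fairness problems the term disappears, and the rate is $T^{-1/2}$ although $\bQ$ cannot be estimated at this rate.

\emph{Related works.}
To our knowledge, \eqref{eq:old} is the best general bound available for this model. Hu, Tian and Yang~\cite{HTY} give a sufficient condition for contextual approachability, in which the law of a hidden variable plays no role. Closest in spirit to our fast rates, Dai, Haghtalab and Zhao~\cite{DHZ} use online multicalibration~\cite{GJNPR} to show that being calibrated on the components of a parametric mixture is easier than learning the components. The upper bounds in our Examples~1 and~2 are instances of the same phenomenon, which we do not claim as new. What is new is to determine its exact extent for arbitrary games.

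We borrow several tools. Choosing directions by online optimization of a support function is due to \cite{ABH,Shi}; see \cite{MPS,AW} for convergence to the best approachable level. Deciding through a minimax problem offset by an estimation error is the estimation-to-decisions principle of~\cite{FKQR}. Moduli describe minimax rates in~\cite{DL}, and curvature describes the value of a weak signal in~\cite{DLG}. Our lower bound combines Assouad's hypercube~\cite{Tsy} with the non-revealing strategies of Aumann and Maschler~\cite{AM}. The use of Puiseux expansions in game theory goes back to~\cite{BK}. Other tools are credited where they are used.

\emph{Outline.}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:univ} removes the estimation assumption and Section~\ref{sec:rates} gives the sharp rates. Sections~\ref{sec:examples} and~\ref{sec:pareto} apply the results to fairness problems, and Section~\ref{sec:limits} lists what remains open. The longer proofs are in the appendices.

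\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\Lambda$ for the closed unit ball of $\R^d$, $e_i$ for canonical basis vectors, and $\cP(E)$ for the simplex over a finite set $E$. The support function of a set $\cC$ is $\sigma_\cC(\lambda)=\sup_{y\in\cC}\ip{\lambda}{y}$. All optimizers below are chosen measurably, which the measurable maximum theorem allows.

\section{The approachability problem and its scalar games}\label{sec:setting}

The action sets $\cA,\cB$ and the set $\cS$ of sensitive contexts are finite, with $S=|\cS|\geq2$. The set $\cX$ of non-sensitive contexts is a standard Borel space. The payoff function $\bm:\cA\times\cB\times\cX\times\cS\to\R^d$ is Borel, satisfies $\|\bm\|\leq M$ for some $M>0$, and is extended linearly to mixed actions. The target $\cC\subseteq\R^d$ is non-empty, closed and convex. A mixed action of Nature is a tuple $q=(q^s)_{s\in\cS}\in\cQ$. If Nature is \emph{aware}, $\cQ=\cP(\cB)^\cS$. If it is \emph{unaware}, $\cQ$ consists of the tuples with equal components.

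\medskip\noindent\textbf{Protocol.} For $t=1,2,\ldots$
\begin{enumerate}\itemsep0pt
\item A fresh pair $(x_t,s_t)\sim\bQ$ is drawn and $x_t$ is shown to both sides.
\item The Player chooses $p_t\in\cP(\cA)$ and Nature chooses $q_t\in\cQ$. The actions $a_t\sim p_t$ and $b_t\sim q_t^{s_t}$ are drawn independently.
\item The Player is told $s_t$ and $\bm_t=\bm(a_t,b_t,x_t,s_t)$, but not $b_t$.
\end{enumerate}
Nature knows $\bQ$, the Player's strategy and the history $H_{t-1}=(a_i,b_i,x_i,s_i)_{i<t}$. The Player does not know $\bQ$. She wants the distance $d_T$ from $\overline\bm_T=\frac1T\sum_{t\leq T}\bm_t$ to $\cC$ to be small. For Borel families $p=(p^x)$ in $\cP(\cA)$ and $q=(q^x)$ in $\cQ$, set $\bm[p,q]=\int\bm(p^x,q^{x,s},x,s)\dd\bQ(x,s)$. Blackwell's condition, in the form given in~\cite{CGS}, is
\begin{equation}\label{eq:B}\tag{B}
\forall q\quad\exists p\qquad\bm[p,q]\in\cC\,.
\end{equation}

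\paragraph{Scalar games.}
Let $\mu$ be the law of $x_t$ and $\eta(x)\in\cP(\cS)$ the law of $s_t$ given $x_t=x$. For a direction $\lambda\in\Lambda$ and a belief $\pi\in\cP(\cS)$, define
\[
g(\lambda,x,p,q)=\bigl(\ip{\lambda}{\bm(p,q^s,x,s)}\bigr)_{s\in\cS}\,,\qquad
v(\lambda,x,\pi)=\min_{p\in\cP(\cA)}\max_{q\in\cQ}\ip{g(\lambda,x,p,q)}{\pi}\,.
\]
We call this bilinear zero-sum game \emph{the game $(\lambda,x,\pi)$}. As $g\in[-M,M]^\cS$, its value $v$ is $M$--Lipschitz in $\pi$ for the $\ell_1$ norm. It is also $M$--Lipschitz in $\lambda$. Finally, let
\begin{equation}\label{eq:rho}
\rho=\sup_{\lambda\in\Lambda}\left\{\int v\bigl(\lambda,x,\eta(x)\bigr)\dd\mu(x)-\sigma_\cC(\lambda)\right\}\geq0\,.
\end{equation}
The supremum is attained, by upper semicontinuity.

\section{Approachability under an arbitrary distribution}\label{sec:univ}

We allow the target to be unknown as well. Before round $t$, the Player holds a non-empty closed convex set $\cC_t$, at Hausdorff distance $\delta_t<\infty$ from $\cC$. When $\cC$ is known, $\cC_t=\cC$.

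\paragraph{Plug-in strategy.}
At round $t$ the Player computes the direction
\begin{equation}\label{eq:dir}
\lambda_t=\argmax_{\lambda\in\Lambda}\left\{\sum_{i<t}\ip{\lambda}{\bm_i}-\sum_{i\leq t}\sigma_{\cC_i}(\lambda)-\frac{M\sqrt t}2\|\lambda\|^2\right\}
\end{equation}
and, from the past rounds, an estimator $\tilde\eta_t:\cX\to\cP(\cS)$. She then plays optimally in the game $(\lambda_t,x_t,\tilde\eta_t(x_t))$. The marginal $\mu$ is never estimated. We write $\Delta_t=\int\|\tilde\eta_t-\eta\|_1\dd\mu$.

Our estimators are exponentially weighted averages~\cite{CBL}. Given countably many maps $f_j:\cX\to\cP(\cS)$ and positive weights $\nu_j$ summing to one, let
\begin{equation}\label{eq:ewa}
\tilde\eta_t=\sum_j\nu_{j,t}f_j\,,\qquad\nu_{j,t}\propto\nu_j\exp\Bigl(-\frac14\sum_{i<t}\|f_j(x_i)-e_{s_i}\|^2\Bigr).
\end{equation}
Fix a countable algebra generating the Borel sets of $\cX$. The \emph{universal estimator} is~\eqref{eq:ewa} applied to all maps $\cX\to\cP(\cS)$ that take finitely many values, all rational, on sets of this algebra.

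\begin{theorem}\label{th:univ}
Let $\bQ$ be any distribution on $\cX\times\cS$.
\begin{enumerate}\itemsep0pt
\item[(i)] Condition~\eqref{eq:B} holds if and only if $\rho=0$. Nature has a strategy ensuring $\liminf d_T\geq\rho$ a.s.\ against every strategy of the Player.
\item[(ii)] With any estimators, and against every strategy of Nature, the plug-in strategy satisfies
\[
\sqrt{\E[d_T^2]}\leq\rho+\frac{5M}{2\sqrt T}+\frac2T\sum_{t\leq T}\sqrt{\E\bigl[(M\Delta_t+\delta_t)^2\bigr]}\,.
\]
\item[(iii)] If the universal estimator is used and $\frac1T\sum_{t\leq T}\delta_t\to0$ a.s., then $\limsup d_T\leq\rho$ a.s.\ against every strategy of Nature.
\end{enumerate}
In particular, one and the same strategy approaches $\cC$ under every $\bQ$ satisfying~\eqref{eq:B}.
\end{theorem}

The proof is in Appendix~\ref{app:univ}. If $\tilde\eta_t$ is the conditional law under $\hat\bQ_{t-1}$, the triangle inequality gives $\Delta_t\leq4\TV(\hat\bQ_{t-1},\bQ)$, so (ii) contains~\eqref{eq:old}. Part (iii) also strengthens \cite[Theorem~2]{CGS}. That theorem requires estimated targets that contain $\cC$ with high probability and whose errors are summable along dyadic times. Consistency is enough here.

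\section{Sharp rates of approachability}\label{sec:rates}

No rate holds uniformly over all $\bQ$ (see Proposition~\ref{prop:unbiased}), so we now restrict $\eta$. The marginal $\mu$ remains arbitrary, and $\cC$ is known.

Let $\cX=[0,1]^n$. Fix $\beta,L>0$ and $\alpha\in(0,1/S)$, and set $\Pi=\{\pi\in\cP(\cS):\min_s\pi_s\geq\alpha\}$. With $\ell=\lceil\beta\rceil-1$, let $\cF$ be the class of maps $\cX\to\Pi$ whose partial derivatives of orders $1,\ldots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$--H\"older with constant $L$.

\begin{assumption}[smoothness and overlap]\label{ass}
The map $\eta$ belongs to $\cF$.
\end{assumption}

The upper bounds use smoothness only through the following classical fact \cite[Theorem~2.7.1]{VW}. There is a constant $A$ such that, for every $\eps\in(0,1]$, the class $\cF$ has an $\eps$--net $\cN(\eps)\subseteq\cF$ for the norm $\sup_x\|f(x)\|$ with $\ln|\cN(\eps)|\leq A\eps^{-n/\beta}$. For $T\geq2$, set
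\[
\eps_T=T^{-\beta/(2\beta+n)}\,,\qquad
r_T=\begin{cases}
T^{-1/2}&\text{if Nature is aware or }\beta>n/2,\\
T^{-1/2}\ln T&\text{if Nature is unaware and }\beta=n/2,\\
T^{-\beta/n}&\text{if Nature is unaware and }\beta<n/2.
\end{cases}
\]
Thus $\eps_T$ is the usual rate for estimating $\eta$, and $r_T$ is polynomially smaller in all cases.

\subsection{Statement of the results}

For a continuous $f:\Pi\to\R$, let
\[
\omega_f(\eps)=\max\left\{f(\pi)-\frac{f(\pi+h)+f(\pi-h)}2\;:\;\pi\pm h\in\Pi,\ \|h\|\leq\eps\right\}.
\]
A \emph{majorant} is a bounded Borel function $w\geq v$ on $\Lambda\times\cX\times\Pi$ that is $M$--Lipschitz in $\pi$ for the $\ell_1$ norm. We set $\omega_w=\sup_{\lambda,x}\omega_{w(\lambda,x,\cdot)}$, and define $\rho_w$ by~\eqref{eq:rho} with $w$ in place of $v$. The main case is $w=v$, for which we write $\omega=\omega_v$. In words, $\omega(\eps)$ is the most the Player can gain from a public fair binary signal that moves the belief by at most $\eps$. It vanishes if $v$ is convex in $\pi$. Other majorants let us exploit slack in a particular target.

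\begin{theorem}\label{th:upper}
For every majorant $w$ and every $T\geq2$, the strategy of Section~\ref{sec:strategy} satisfies
\[
\E[d_T]\leq\rho_w+K\bigl(\omega_w(\eps_T)+Mr_T\bigr)
\]
for every $\bQ$ satisfying Assumption~\ref{ass} and every strategy of Nature. The constant $K$ depends only on $S,n,\beta,L,\alpha$.
\end{theorem}

Appendix~\ref{app:upper} also shows that $T$ need not be known. Like~\eqref{eq:old}, the bound applies to all targets. The corresponding minimax distance is
\[
\cE_T=\sup_{\cC}\ \inf_{\text{Player}}\ \sup_{\bQ,\ \text{Nature}}\ \E[d_T]\,,
\]
where $\bQ$ ranges over the distributions satisfying Assumption~\ref{ass} and~\eqref{eq:B}, with $\sup\emptyset=0$.

\begin{theorem}\label{th:sharp}
Let $\bm$ be any payoff function that does not depend on $x$. Either $\omega\equiv0$, in which case we set $\theta=+\infty$ and $\eps_T^\theta=0$, or $\omega(\eps)$ is of exact order $\eps^\theta$ as $\eps\to0$, for some rational $\theta\in[1,2]$. There are constants $c,c'>0$ such that, for all $T\geq2$,
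\[
c\,\eps_T^\theta\leq\cE_T\leq c'\bigl(\eps_T^\theta+r_T\bigr)\,.
\]
In particular, if Nature is aware or $\beta>n/2$, then
\[
\cE_T+T^{-1/2}\ \asymp\ T^{-\min\{1/2,\ \theta\beta/(2\beta+n)\}}\,.
\]
Conversely, every $\theta\in(\mathbb Q\cap[1,2])\cup\{+\infty\}$ is the exponent of some game with an unaware Nature.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The lower bound holds even if the Player knows $\mu$ and observes $b_t$.

\subsection{The strategy and its analysis}\label{sec:strategy}

The directions $\lambda_t$ are still given by~\eqref{eq:dir}. The estimator $\tilde\eta_t$ is~\eqref{eq:ewa} with uniform weights on $\cN(\eps_T)$, but it is no longer plugged into the game. It only serves as the center of a penalty. Write $w_t=w(\lambda_t,x_t,\cdot)$ and
\[
\Phi_t(\pi)=w_t(\pi)+\omega_w(\eps_T)\left(2S+\frac{4\|\pi-\tilde\eta_t(x_t)\|^2}{\eps_T^2}\right).
\]

\begin{lemma}\label{lem:sep}
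(a) If Nature is aware, there is $p\in\cP(\cA)$ such that $\ip{g(\lambda_t,x_t,p,q)}{\pi}\leq\Phi_t(\pi)$ for all $q\in\cQ$ and $\pi\in\Pi$.

(b) For every $\hat\pi\in\Pi$, there is $u\in[-M,M]^\cS$ such that $w_t(\hat\pi)+\ip{u}{\pi-\hat\pi}\leq\Phi_t(\pi)$ for all $\pi\in\Pi$.
\end{lemma}

Against an aware Nature, the Player plays the action given by (a). Against an unaware Nature such an action need not exist, because the benchmark $v$ is lower and Nature can exploit any error on $\eta$ at first order. The Player then uses a second learner, the \emph{corrector}, which learns from this exploitation.

\begin{lemma}\label{lem:chain}
Let Nature be unaware. There is a deterministic online algorithm that, at each round, sees $x_t$, outputs $\hat\pi_t\in\Pi$, and then receives $z_t\in\R^\cS$ with $\|z_t\|\leq3M/\alpha$, such that for all sequences and all $f\in\cF$,
\[
\sum_{t\leq T}\ip{z_t}{\hat\pi_t-f(x_t)}\leq K_0MTr_T\,.
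\]
The constant $K_0$ depends only on $S,n,\beta,L,\alpha$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. Against an unaware Nature, round $t$ goes as follows.
\begin{enumerate}\itemsep0pt
\item Get $\hat\pi_t$ from the corrector and play optimally in the game $(\lambda_t,x_t,\hat\pi_t)$.
\item Let $u_t$ be the vector given by Lemma~\ref{lem:sep}(b) for $\hat\pi=\hat\pi_t$.
\item After seeing $\bm_t$ and $s_t$, send to the corrector
\[
z_t=u_t-\frac{M+\ip{\lambda_t}{\bm_t}}{\hat\pi_{t,s_t}}\,e_{s_t}\,.
\]
\end{enumerate}
Note that $\|z_t\|\leq M\sqrt S+2M/\alpha\leq3M/\alpha$. The importance weight in $z_t$ uses $\hat\pi_t$ in place of the unknown law of $s_t$. It is therefore biased, but the shift by $M$ gives the bias a favorable sign.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\pi_t=\eta(x_t)$, $g_t=g(\lambda_t,x_t,p_t,q_t)$ and $\E_t=\E[\,\cdot\mid H_{t-1},x_t]$, so that $\E_t\ip{\lambda_t}{\bm_t}=\ip{g_t}{\pi_t}$. If Nature is aware, this quantity is at most $\Phi_t(\pi_t)$.

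If Nature is unaware, the choices of $p_t$ and $u_t$ give
\[
\ip{g_t}{\pi_t}\leq w_t(\hat\pi_t)+\ip{g_t}{\pi_t-\hat\pi_t}\leq\Phi_t(\pi_t)+\ip{u_t-g_t}{\hat\pi_t-\pi_t}\,.
\]
Coordinate $s$ of $\E_t[z_t]$ is $u_{t,s}-(M+g_{t,s})\pi_{t,s}/\hat\pi_{t,s}$. As the coordinates of $\hat\pi_t-\pi_t$ sum to zero,
\[
\E_t\ip{z_t}{\hat\pi_t-\pi_t}=\ip{u_t-g_t}{\hat\pi_t-\pi_t}+\sum_{s\in\cS}(M+g_{t,s})\frac{(\pi_{t,s}-\hat\pi_{t,s})^2}{\hat\pi_{t,s}}\,.
\]
The last sum is non-negative. Hence $\ip{g_t}{\pi_t}\leq\Phi_t(\pi_t)+\E_t\ip{z_t}{\hat\pi_t-\pi_t}$, and we may apply Lemma~\ref{lem:chain} with $f=\eta$.

In both cases, $\sum_t\E\ip{\lambda_t}{\bm_t}\leq\sum_t\E[\Phi_t(\pi_t)]+K_0MTr_T$. By Lemma~\ref{lem:ewa} of Appendix~\ref{app:univ},
\[
\sum_{t\leq T}\E\|\pi_t-\tilde\eta_t(x_t)\|^2\leq T\eps_T^2+4A\eps_T^{-n/\beta}=(1+4A)\,T\eps_T^2\,.
\]
Therefore
\begin{equation}\label{eq:block}
\sum_{t\leq T}\E\bigl[\ip{\lambda_t}{\bm_t}-w_t(\pi_t)\bigr]\leq(2S+4+16A)\,T\omega_w(\eps_T)+K_0MTr_T\,.
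\end{equation}
Since $\lambda_t$ is $H_{t-1}$--measurable, $\E[w_t(\pi_t)\mid H_{t-1}]\leq\sigma_\cC(\lambda_t)+\rho_w$. Lemma~\ref{lem:dir} of Appendix~\ref{app:univ} concludes the proof.
\end{proof}

\section{Working out some examples: fast and slow rates}\label{sec:examples}

In this section and the next, $\cS=\{0,1\}$ and $\gamma_s=\Prob(s_t=s)$.

\paragraph{Example 1: Group-wise unbiased forecasts---faster than estimation.}
Let $\cA=\cB=\{0,1\}$, let Nature be unaware, and take $\bm(a,b,s)=(a-b)e_s$ and $\cC=\{0\}$. The goal is that, within each group, positive forecasts be as frequent as positive outcomes. Either side of a scalar game can copy the mixed action of the other. Hence $v\equiv0$, condition~\eqref{eq:B} holds for every $\bQ$, and $\theta=+\infty$.

Call a strategy \emph{of plug-in type} if $p_t$ is a function of $x_t$, $(x_i,s_i)_{i<t}$ and $\overline\bm_{t-1}$. This covers the strategy of~\cite{CGS} and that of Section~\ref{sec:univ}, with any estimator computed from the contexts and any fixed tie-breaking rule.

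\begin{proposition}\label{prop:unbiased}
In this game, there is $c>0$ such that the following holds for all large $T$. Worst cases are taken over $\bQ$ and over Nature's strategies.
\begin{enumerate}\itemsep0pt
\item[(i)] Under Assumption~\ref{ass}, the best worst-case value of $\E[d_T]$ lies between $c\,T^{-\min\{1/2,\,\beta/n\}}$ and $Kr_T$.
\item[(ii)] Under Assumption~\ref{ass}, every strategy of plug-in type has worst-case $\E[d_T]\geq c\,\eps_T$.
\item[(iii)] Without Assumption~\ref{ass}, every strategy has worst-case $\E[d_T]\geq1/6$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. By (i), the term $r_T$ of Theorem~\ref{th:upper} cannot be improved in general, except for the logarithm at $\beta=n/2$. By (ii), the gain over~\eqref{eq:old} cannot come from a better analysis or a better estimator of the law of the contexts. For a Lipschitz $\eta$ on $[0,1]$, plug-in strategies are limited to $T^{-1/3}$, while the optimal rate is $T^{-1/2}$.

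\paragraph{Example 2: Group-wise calibration---faster than estimation.}
Let $\cB=\{0,1\}$ and $\cA=\{a^{(k)}=(k-1/2)/N:1\leq k\leq N\}$. As in~\cite{CGS}, take $\bm(a^{(k)},b,s)=(a^{(k)}-b)e_{k,s}/\gamma_s$, with the $\gamma_s$ known, and $\cC=\{y:\|y\|_1\leq1/N\}$. Let Nature be unaware and $M=1/\min_s\gamma_s$. Replying to Nature's mixed action with the grid point nearest to its mean shows that
\[
v(\lambda,x,\pi)\leq w(\lambda,x,\pi):=\frac{\|\lambda\|_\infty}{2N}\left(\frac{\pi_0}{\gamma_0}+\frac{\pi_1}{\gamma_1}\right).
\]
This majorant is linear in $\pi$, so $\omega_w\equiv0$. Also $\int w(\lambda,x,\eta(x))\dd\mu=\|\lambda\|_\infty/N=\sigma_\cC(\lambda)$, so $\rho_w=0$. Theorem~\ref{th:upper} gives $\E[d_T]\leq KMr_T$.

\paragraph{Example 3: Guessing the group---as slow as estimation.}
Let $\cA=\cS$ and $\bm(a,b,s)=\ind{a\neq s}$. Then $v(1,x,\pi)=\min\{\pi_0,\pi_1\}$ has a concave kink, so $\theta=1$. Theorem~\ref{th:sharp} gives $\cE_T\asymp\eps_T$, the classical rate of nonparametric classification~\cite{Yan}.

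\section{Calibration under demographic parity: the trade-off for every distribution}\label{sec:pareto}

With the action sets of Example~2, the group-wise calibration error and the violation of demographic parity are
\[
C_T=\sum_{s,k}\Bigl|\frac1{\gamma_sT}\sum_{t\leq T}(a_t-b_t)\ind{a_t=a^{(k)},s_t=s}\Bigr|\,,\qquad
D_T=\Bigl|\frac1T\sum_{t\leq T}\frac{(-1)^{s_t}a_t}{\gamma_{s_t}}\Bigr|\,.
\]
Let $y^\star$ be the total variation distance between the laws of $x_t$ in the two groups, and fix $\tau\in[0,1]$. Set $E(y)=1-\tau y+1/N$ if Nature is aware, and $E(y)=(1-\tau)y+1/N$ otherwise. It is shown in \cite[Propositions~2 and~3 and their proofs]{CGS} that~\eqref{eq:B} holds for the target expressing $C_T\leq E(y^\star)$ and $D_T\leq\tau y^\star$, and that it fails if $E(y^\star)$ is lowered by more than $1/N$. These computations involve no estimation. When $y^\star$ and the $\gamma_s$ are unknown, the set estimators needed to reach this frontier are constructed in~\cite{CGS} for finite $\cX$. Theorem~\ref{th:univ} removes this restriction.

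\begin{corollary}
Let $\cX$ be any standard Borel space. There is one strategy such that, for every $\bQ$ with $\gamma_0\gamma_1>0$ and every strategy of Nature, $\limsup C_T\leq E(y^\star)$ and $\limsup D_T\leq\tau y^\star$ a.s.
\end{corollary}

\begin{proof}
Following~\cite{CGS}, we move the unknown quantities into the target. Use the payoff $\bm(a^{(k)},b,s)=\bigl((a^{(k)}-b)e_{k,s},\,a^{(k)}e_s\bigr)$, and let
\[
\cC(\gamma,y)=\bigl\{(\gamma_0z_0,\gamma_1z_1,\gamma_0u_0,\gamma_1u_1):\|z_0\|_1+\|z_1\|_1\leq E(y),\ u\in[0,1]^2,\ |u_0-u_1|\leq\tau y\bigr\}\,,
\]
where $z_0,z_1\in\R^N$. These sets are compact and convex, and depend continuously on $(\gamma,y)\in\cP(\cS)\times[0,1]$ in Hausdorff distance. The set $\cC(\gamma,y^\star)$ satisfies~\eqref{eq:B}, and approaching it gives the claim. By Theorem~\ref{th:univ}(iii), it suffices to estimate $\gamma$ and $y^\star=\frac12\int|\eta_0/\gamma_0-\eta_1/\gamma_1|\dd\mu$ consistently.

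Let $\hat\gamma_{T}$ be the vector of empirical frequencies and $\tilde\eta_t$ the universal estimator. Set
\[
\hat y_T=\min\Bigl\{1,\ \frac1{2T}\sum_{t\leq T}\bigl|\tilde\eta_{t,0}(x_t)/\hat\gamma_{T,0}-\tilde\eta_{t,1}(x_t)/\hat\gamma_{T,1}\bigr|\Bigr\}\,,
\]
with $\hat y_T=0$ until both groups have appeared. Appendix~\ref{app:univ} shows that $\frac1T\sum_t\Delta_t\to0$ a.s. By the strong law for bounded martingale differences, $\frac1T\sum_t\|\tilde\eta_t(x_t)-\eta(x_t)\|_1\to0$ a.s. The usual strong law then gives $\hat\gamma_T\to\gamma$ and $\hat y_T\to y^\star$ a.s.
\end{proof}

\section{Limitations and open questions}\label{sec:limits}

When Nature is unaware and $\beta\leq n/2$, the two bounds of Theorem~\ref{th:sharp} match only if $r_T=O(\eps_T^\theta)$. Example~1 shows that $r_T$ is needed for some games, but we do not know the rate of every game in this regime. We also do not resolve rates below $T^{-1/2}$; see~\cite{MP} for the case without contexts.

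The lower bound of Theorem~\ref{th:sharp} holds for each payoff function, but its target is a half-space that may depend on $T$. A given target can be easier. The lower bounds of Proposition~\ref{prop:unbiased} are for a fixed target.

Finally, the strategy of Section~\ref{sec:strategy} uses $\beta,L,\alpha$ and runs over nets of exponential size. Adaptive and efficient versions remain to be found, as does an extension to partial monitoring.

\appendix

\section{Proofs for Section~\ref{sec:univ}}\label{app:univ}

We start with two lemmas, whose arguments are standard in online learning \cite{CBL,Shi}.

\begin{lemma}\label{lem:dir}
For any payoffs with $\|\bm_t\|\leq M$, the directions~\eqref{eq:dir} satisfy
\[
Td_T\leq\sum_{t\leq T}\bigl(\ip{\lambda_t}{\bm_t}-\sigma_\cC(\lambda_t)\bigr)+\frac32M\sqrt T+2\sum_{t\leq T}\delta_t\,.
\]
\end{lemma}

\begin{proof}
Let $f_t(\lambda)=\ip{\lambda}{\bm_t}-\sigma_{\cC_t}(\lambda)$ and $F_t=\sum_{i\leq t}f_i-\frac{M\sqrt t}2\|\cdot\|^2$, with $F_0=0$. The function $F_t-\ip{\cdot}{\bm_t}$ is upper semicontinuous, $M\sqrt t$--strongly concave and finite at $0$. Its maximizer over $\Lambda$ is $\lambda_t$. So for every $\lambda\in\Lambda$,
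\[
F_t(\lambda)\leq F_t(\lambda_t)+\ip{\lambda-\lambda_t}{\bm_t}-\frac{M\sqrt t}2\|\lambda-\lambda_t\|^2\leq F_{t-1}(\lambda_t)+f_t(\lambda_t)+\frac M{2\sqrt t}\,.
\]
By induction, $\max_\Lambda F_T\leq\sum_tf_t(\lambda_t)+M\sqrt T$. Hence $\max_\Lambda\sum_tf_t\leq\sum_tf_t(\lambda_t)+\frac32M\sqrt T$. To conclude, use $\sigma_\cC-\delta_t\leq\sigma_{\cC_t}\leq\sigma_\cC+\delta_t$ on $\Lambda$ and $d_T=\max_{\lambda\in\Lambda}\{\ip{\lambda}{\overline\bm_T}-\sigma_\cC(\lambda)\}$.
\end{proof}

\begin{lemma}\label{lem:ewa}
Write $\|f\|_\mu^2=\int\|f\|^2\dd\mu$. For every $j$, the estimator~\eqref{eq:ewa} satisfies
\[
\sum_{t\leq T}\E\|\tilde\eta_t-\eta\|_\mu^2\leq T\|f_j-\eta\|_\mu^2+4\ln\frac1{\nu_j}
\quad\text{and}\quad
\limsup_{T}\frac1T\sum_{t\leq T}\|\tilde\eta_t-\eta\|_\mu^2\leq\|f_j-\eta\|_\mu^2\ \text{ a.s.}
\]
\end{lemma}

\begin{proof}
Let $L_t(f)=\|f(x_t)-e_{s_t}\|^2$. The map $z\mapsto e^{-\|z\|^2/4}$ is concave on $\{\|z\|^2\leq2\}$, so $e^{-L_t(\tilde\eta_t)/4}\geq\sum_j\nu_{j,t}e^{-L_t(f_j)/4}$. The product of the right-hand sides over $t$ telescopes, which gives $\sum_{t\leq T}(L_t(\tilde\eta_t)-L_t(f_j))\leq4\ln(1/\nu_j)$. The $t$-th term is bounded, and its conditional expectation given $H_{t-1}$ is $\|\tilde\eta_t-\eta\|_\mu^2-\|f_j-\eta\|_\mu^2$. Take expectations for the first claim, and apply the strong law for bounded martingale differences for the second.
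\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
\textbf{Part (i).} Let $V(\lambda)=\int v(\lambda,x,\eta(x))\dd\mu(x)$. Let $p_\lambda$ and $q_\lambda$ be Borel families of optimal actions in the games $(\lambda,x,\eta(x))$. For all families $p,q$,
\begin{equation}\label{eq:saddle}
\ip{\lambda}{\bm[p_\lambda,q]}\leq V(\lambda)\leq\ip{\lambda}{\bm[p,q_\lambda]}\,.
\end{equation}
If~\eqref{eq:B} holds, applying it to $q_\lambda$ gives $V(\lambda)\leq\sigma_\cC(\lambda)$ for all $\lambda$, so $\rho=0$.

Suppose that~\eqref{eq:B} fails for some $q$. The families $p$ form a weakly compact convex subset of $L^2(\mu;\R^\cA)$, and $p\mapsto\bm[p,q]$ is linear and continuous. Its image is thus a compact convex set disjoint from $\cC$. By strict separation, there is a unit vector $\lambda$ with $\ip{\lambda}{\bm[p,q]}>\sigma_\cC(\lambda)$ for all $p$. Taking $p=p_\lambda$ and using~\eqref{eq:saddle} gives $\rho>0$.

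Now let $\lambda$ attain the supremum in~\eqref{eq:rho}, and let Nature always play $q_\lambda$. By~\eqref{eq:saddle}, $\E[\ip{\lambda}{\bm_t}\mid H_{t-1}]\geq V(\lambda)$. Since $d_T\geq\ip{\lambda}{\overline\bm_T}-\sigma_\cC(\lambda)$, the martingale strong law yields $\liminf d_T\geq\rho$ a.s.

\textbf{Part (ii).} With $g_t=g(\lambda_t,x_t,p_t,q_t)$, optimality of $p_t$ gives $\ip{g_t}{\tilde\eta_t(x_t)}\leq v(\lambda_t,x_t,\tilde\eta_t(x_t))$. Both sides are $M$--Lipschitz in the belief, so
\[
\ip{g_t}{\eta(x_t)}\leq v\bigl(\lambda_t,x_t,\eta(x_t)\bigr)+2M\|\tilde\eta_t(x_t)-\eta(x_t)\|_1\,.
\]
Integrating over $x_t$ gives $\E[\ip{\lambda_t}{\bm_t}\mid H_{t-1}]\leq\sigma_\cC(\lambda_t)+\rho+2M\Delta_t$. Let $\xi_t=\ip{\lambda_t}{\bm_t}-\E[\ip{\lambda_t}{\bm_t}\mid H_{t-1}]$. By Lemma~\ref{lem:dir},
\begin{equation}\label{eq:path}
d_T\leq\rho+\frac{3M}{2\sqrt T}+\frac2T\sum_{t\leq T}(M\Delta_t+\delta_t)+\frac1T\sum_{t\leq T}\xi_t\,.
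\end{equation}
The $\xi_t$ are martingale differences with $\E[\xi_t^2]\leq M^2$, and Minkowski's inequality gives the claim.

\textbf{Part (iii).} For every $\mu$, the maps $f_j$ of the universal estimator are dense for $\|\cdot\|_\mu$ among the Borel maps $\cX\to\cP(\cS)$. Lemma~\ref{lem:ewa} thus gives $\frac1T\sum_t\|\tilde\eta_t-\eta\|_\mu^2\to0$ a.s. Since $\Delta_t\leq\sqrt S\|\tilde\eta_t-\eta\|_\mu$, we get $\frac1T\sum_t\Delta_t\to0$ a.s. All terms after $\rho$ in~\eqref{eq:path} therefore vanish a.s.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

\subsection{The lemmas used in the proof of Theorem~\ref{th:upper}}\label{app:upper}

The next lemma shows that symmetric two-point splittings at a single scale control all Jensen gaps. The passage from midpoints to general averages follows \cite{HU,NN}.

\begin{lemma}\label{lem:jensen}
Let $f:\Pi\to\R$ be continuous and $\eps>0$.

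(a) For $\eps'\geq\eps$, we have $\omega_f(\eps')\leq4(\eps'/\eps)^2\omega_f(\eps)$.

(b) For every random variable $P$ with values in $\Pi$ and every $\tilde\pi\in\R^\cS$,
\[
f(\E P)\leq\E f(P)+\omega_f(\eps)\bigl(2S+4\,\E\|P-\tilde\pi\|^2/\eps^2\bigr)\,.
\]
\end{lemma}

\begin{proof}
(a) Let $D_hf(\pi)=f(\pi)-\frac12f(\pi+h)-\frac12f(\pi-h)$. The identity
\[
D_{2h}f(\pi)=D_hf(\pi-h)+2D_hf(\pi)+D_hf(\pi+h)
\]
and the convexity of $\Pi$ give $\omega_f(2\eps)\leq4\omega_f(\eps)$. Iterate $k$ times, where $2^{k-1}\eps<\eps'\leq2^k\eps$.

(b) Let $\bar\omega=\omega_f(\eps)$ and $F=f+4\bar\omega\|\cdot-\tilde\pi\|^2/\eps^2$. Whenever $\pi\pm h\in\Pi$,
\[
D_hF(\pi)\leq\omega_f(\|h\|)-4\bar\omega\|h\|^2/\eps^2\leq\bar\omega\,,
\]
by monotonicity if $\|h\|\leq\eps$ and by (a) otherwise.

Parametrize a segment of $\Pi$ by $[0,1]$, and let $G$ be $F$ minus its chord, so that $G(0)=G(1)=0$. Let $y$ maximize $G$. By symmetry we may assume $y\leq1/2$. Then $G(y)\leq\frac12G(2y)+\bar\omega\leq\frac12G(y)+\bar\omega$, so $G\leq2\bar\omega$. By induction, $F$ satisfies Jensen's inequality for $k$ points up to an error $2(k-1)\bar\omega$.

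The graph of $F$ is a compact subset of an affine space of dimension $S$. By Carath\'eodory's theorem, $(\E P,\E F(P))$ is a convex combination of $S+1$ of its points. Hence $f(\E P)\leq F(\E P)\leq\E F(P)+2S\bar\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
The functions $w_t$ and $\Phi_t$ are fixed here, and expectations are over an auxiliary $\Pi$--valued variable $P$. Lemma~\ref{lem:jensen}(b) gives $w_t(\E P)\leq\E\Phi_t(P)$ for every law of $P$. These laws form a weakly compact convex set. In both parts we apply the minimax theorem to a continuous function that is affine in this law and convex in the other variable.

(a) Let $\bar g_s(p)=\max_{b\in\cB}\ip{\lambda_t}{\bm(p,b,x_t,s)}$, which is convex in $p$. Since Nature is aware, $\max_q\ip{g(\lambda_t,x_t,p,q)}{\pi}=\ip{\bar g(p)}{\pi}$. Hence
\begin{align*}
\min_p\max_{\pi\in\Pi}\bigl\{\ip{\bar g(p)}{\pi}-\Phi_t(\pi)\bigr\}
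&=\max_P\min_p\bigl\{\ip{\bar g(p)}{\E P}-\E\Phi_t(P)\bigr\}\\
&=\max_P\bigl\{v(\lambda_t,x_t,\E P)-\E\Phi_t(P)\bigr\}\leq0\,.
\end{align*}

(b) In the same way,
\[
\min_{\|u\|_\infty\leq M}\max_{\pi\in\Pi}\bigl\{w_t(\hat\pi)+\ip{u}{\pi-\hat\pi}-\Phi_t(\pi)\bigr\}
=\max_P\bigl\{w_t(\hat\pi)-M\|\E P-\hat\pi\|_1-\E\Phi_t(P)\bigr\}\,.
\]
As $w_t$ is $M$--Lipschitz, this is at most $\max_P\{w_t(\E P)-\E\Phi_t(P)\}\leq0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We combine chaining \cite{CBL99,GG} with the reduction of~\cite{CO} for constraints. By rescaling, it suffices to obtain the bound $O(Tr_T)$ when $\|z_t\|\leq1$.

Let $k^*=\lceil(\beta/n)\log_2T\rceil$, $\cN_0=\{0\}$, and $\cN_k=\cN(2^{-k})$ for $1\leq k\leq k^*$. Let $\mathcal L_k$ be the set of differences $f-f'$, with $f\in\cN_k$ and $f'\in\cN_{k-1}$, whose uniform norm is at most $3\cdot2^{-k}$. Then $\ln|\mathcal L_k|\leq2A\,2^{kn/\beta}$.

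For each $k$ we run exponential weights on $\mathcal L_k$, and call $\psi_{k,t}$ the weighted average at round $t$. Set $y_t=\sum_k\psi_{k,t}(x_t)$ and output its Euclidean projection $\hat\pi_t$ onto $\Pi$. Let $\iota_t=(y_t-\hat\pi_t)/\|y_t-\hat\pi_t\|$, with $\iota_t=0$ if $y_t\in\Pi$, and let $z'_t=z_t+\|z_t\|\iota_t$. The loss of $\psi\in\mathcal L_k$ is $\ip{z'_t}{\psi(x_t)}$.

For $\pi\in\Pi$, the projection property gives $\ip{\iota_t}{y_t-\pi}\geq\|y_t-\hat\pi_t\|$. Therefore
\[
\ip{z_t}{\hat\pi_t-\pi}\leq\ip{z_t}{y_t-\pi}+\|z_t\|\,\|y_t-\hat\pi_t\|\leq\ip{z'_t}{y_t-\pi}\,.
\]
Since $\|z'_t\|\leq2$, the losses at level $k$ lie in an interval of length $12\cdot2^{-k}$. With the usual tuning \cite[Theorem~2.2]{CBL}, the regret at this level is at most $12\cdot2^{-k}\sqrt{(T/2)\ln|\mathcal L_k|}$. Given $f\in\cF$, choose $f_k\in\cN_k$ within $2^{-k}$ of $f$. Then $f_k-f_{k-1}\in\mathcal L_k$, and these differences sum to $f_{k^*}$. Thus
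\[
\sum_{t\leq T}\ip{z'_t}{y_t-f(x_t)}\leq2T\,2^{-k^*}+12\sqrt{AT}\sum_{k=1}^{k^*}2^{k(n/(2\beta)-1)}\,.
\]
This is $O(Tr_T)$ in each of the three cases $\beta>n/2$, $\beta=n/2$ and $\beta<n/2$.
\end{proof}

\paragraph{Unknown horizon.}
Play arbitrarily at round $1$. At each time $2^k$, $k\geq1$, restart the estimator and the corrector, and tune them and $\Phi_t$ for the horizon $2^k$. The directions~\eqref{eq:dir} are not restarted. Bound~\eqref{eq:block} holds on each block. It also holds on an incomplete block, since the penalties are non-negative and the sequence $(z_t)$ can be padded with zeros. For $2^k\leq T$, Lemma~\ref{lem:jensen}(a) gives
\[
2^k\omega_w(\eps_{2^k})\leq4\,(2^k/T)^{n/(2\beta+n)}\,T\omega_w(\eps_T)\,.
\]
Also $\sum_{2^k\leq T}2^kr_{2^k}=O(Tr_T)$. Summing over blocks proves Theorem~\ref{th:upper} for all $T$ at once, with a larger $K$.

\subsection{A family of hard distributions}\label{app:cube}

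Fix a smooth $\varphi:\R^n\to[-1,1]$, compactly supported in $(0,1)^n$, equal to $+1$ on one small cube and to $-1$ on another of the same volume. Call these two cubes the plateaus. For an integer $J\geq1$, cut $\cX$ into $J^n$ cells indexed by $j\in\{0,\ldots,J-1\}^n$. Given $\pi,h$ with $\pi\pm h\in\Pi$, and signs $\zeta=(\zeta_j)$, set
\[
\chi_\zeta(x)=\sum_j\zeta_j\,\varphi(Jx-j)\,,\qquad\eta_\zeta(x)=\pi+\chi_\zeta(x)\,h\,.
\]
The derivatives of order $k$ of $\chi_\zeta$ are $O(J^k)$, uniformly in $\zeta$. Hence there is $c_0\in(0,1]$, depending only on $n,\beta,L$, such that $\eta_\zeta\in\cF$ whenever $\|h\|\leq c_0J^{-\beta}$.

Let $\mu$ be uniform on the union of the rescaled plateaus, and let $\bQ_\zeta$ have marginal $\mu$ and conditional law $\eta_\zeta$. For every $\zeta$, the variable $\eta_\zeta(x_t)$ is uniform on $\{\pi-h,\pi+h\}$. In what follows, $\zeta$ is drawn uniformly before the game, and $I$ denotes mutual information.

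\begin{lemma}\label{lem:info}
Let $W$ be a random variable such that $x_t$ is independent of $(\zeta,W)$. Then $Y=\E[\chi_\zeta(x_t)\mid W,x_t]$ has a symmetric law, and $\E[Y^2]\leq2I(\zeta;W)/J^n$. Moreover, $I\bigl(\zeta;(x_i,s_i)_{i<t}\bigr)\leq t\|h\|^2/\alpha$.
\end{lemma}

\begin{proof}
If $x_t$ lies in cell $j$, then $Y=\pm\E[\zeta_j\mid W]$, where the sign is that of the plateau containing $x_t$. This sign is fair and independent of $W$ and of the cell, which gives the symmetry. Pinsker's inequality gives $\E\bigl[\E[\zeta_j\mid W]^2\bigr]\leq2I(\zeta_j;W)$. The $\zeta_j$ are independent, so $\sum_jI(\zeta_j;W)\leq I(\zeta;W)$. Averaging over the cells proves the bound on $\E[Y^2]$.

Finally, the information in the sample is at most $t\max_\zeta\mathrm{KL}(\bQ_\zeta,\mu\otimes\pi)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\pi\pm h,\pi)\leq\sum_sh_s^2/\pi_s\leq\|h\|^2/\alpha$.
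\end{proof}

We will twice use the choice
\begin{equation}\label{eq:scale}
J=\lceil T^{1/(2\beta+n)}\rceil\,,\qquad\|h\|\leq\kappa\,\eps_T\,,\qquad0<\kappa\leq2^{-\beta}c_0\,.
\end{equation}
It ensures that $\eta_\zeta\in\cF$ and $T\|h\|^2/J^n\leq\kappa^2$.

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

We drop $x$ from the notation $v(\lambda,x,\pi)$.

\textbf{Part I: The exponent and the upper bound.}
By the Tarski--Seidenberg theorem, $v$ is semi-algebraic, and hence so is $\omega$. Suppose that $\omega\not\equiv0$. Lemma~\ref{lem:jensen}(a) shows that $\omega(\eps)/\eps^2$ is bounded away from zero on $(0,1]$. The Lipschitz property gives $\omega(\eps)\leq M\sqrt S\,\eps$. A positive semi-algebraic function on $(0,1]$ is equivalent at $0$ to a positive multiple of $\eps^\theta$ for some rational $\theta$ (Puiseux expansion; see~\cite{DM}). So $\theta\in[1,2]$, and there are $c_1,c_2>0$ with
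\begin{equation}\label{eq:puiseux}
c_1\eps^\theta\leq\omega(\eps)\leq c_2\eps^\theta\qquad\text{for all }\eps\in[0,1]\,.
\end{equation}
Under~\eqref{eq:B} we have $\rho=0$. The upper bound on $\cE_T$ thus follows from Theorem~\ref{th:upper} with $w=v$, whether or not $\omega\equiv0$.

\textbf{Part II: The lower bound.}
We may assume $\theta<\infty$. Choose $\kappa$ as in~\eqref{eq:scale}, small enough that $(c_2/c_1)\kappa\sqrt{2/\alpha}\leq1/2$, and let $\eps=\kappa\eps_T$. By compactness, some triple $(\lambda,\pi,h)$ attains $\omega(\eps)>0$. In particular $\lambda\neq0$. Consider the distributions $\bQ_\zeta$ built from $\pi,h$ and~\eqref{eq:scale}, and the target
\[
\cC=\{y:\ip{\lambda}{y}\leq\bar v\}\,,\qquad\bar v=\frac{v(\lambda,\pi+h)+v(\lambda,\pi-h)}2=v(\lambda,\pi)-\omega(\eps)\,.
\]
For every $\zeta$, $\int v(\lambda,\eta_\zeta(x))\dd\mu(x)=\bar v$. So by~\eqref{eq:saddle}, every $\bQ_\zeta$ satisfies~\eqref{eq:B}.

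Let $Y_t=\E[\chi_\zeta(x_t)\mid(x_i,s_i)_{i<t},x_t]$. At round $t$, Nature plays optimally in the game with direction $\lambda$ and belief $\pi+Y_th$. Fix any strategy of the Player. Neither strategy depends on $\zeta$, so the past actions are independent of $\zeta$ given the contexts. Hence the law of $s_t$ given $(H_{t-1},x_t)$ is $\pi+Y_th$. Using the symmetry of $Y_t$ for the second inequality,
\[
\E\ip{\lambda}{\bm_t}\geq\E\,v(\lambda,\pi+Y_th)\geq v(\lambda,\pi)-\E\,\omega(|Y_t|\eps)\,.
\]
For $t\leq T$, Lemma~\ref{lem:info} gives $\E|Y_t|\leq\kappa\sqrt{2/\alpha}$. Since $|Y_t|\leq1$ and $\theta\geq1$, \eqref{eq:puiseux} yields
\[
\E\,\omega(|Y_t|\eps)\leq\frac{c_2}{c_1}\,\omega(\eps)\,\E|Y_t|\leq\frac{\omega(\eps)}2\,.
\]
As $d_T\geq\ip{\lambda}{\overline\bm_T}-\bar v$, we obtain $\E[d_T]\geq\omega(\eps)/2\geq c_1\kappa^\theta\eps_T^\theta/2$. This holds on average over $\zeta$, hence for some $\zeta$.

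\textbf{Part III: All exponents occur.}
Examples~1 and~3 give $\theta=+\infty$ and $\theta=1$. Let $\theta=1+i/j$ with integers $1\leq i\leq j$, and take $\cS=\{1,2,3\}$. Call a function on $\Pi$ \emph{representable} if it is the value of a finite matrix game whose entries are affine in $\pi$, with the row player minimizing. Such functions are continuous, and they have the following closure properties.
\begin{itemize}\itemsep0pt
\item They form a vector space containing the affine functions. To add values, play two games side by side. To change the sign, transpose and negate the matrix.
\item If $f,g\geq0$ are representable, so is $f\star g=fg/(f+g)$, with $0\star0=0$. Indeed, in the block-diagonal game, each side guarantees this value by playing optimally in the two blocks with probabilities proportional to $g$ and $f$ (any probabilities if $f=g=0$).
\item They are closed under products. For $f\geq1$ we have $1/f=1-((f-1)\star1)$, so by scaling, inverses of positive representable functions are representable. For $f>0$ we have $f^2=(1/f-1/(f+1))^{-1}-f$, a case of Hua's identity. Shifting by constants and polarizing gives all products.
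\end{itemize}
Let $u=\pi_1-\alpha\geq0$, $z=\pi_2-\alpha\geq0$ and $y=z^j$. By these properties,
\[
f=z^i\,(u\star y)=z^i\,\frac{uy}{u+y}
\]
is the value of some matrix $\Gamma(\pi)$ that is affine in $\pi$. Take $d=1$, an unaware Nature, and $\bm(a,b,s)=\Gamma_{ab}(e_s)$. Give the Player one more action, with constant payoff $M\geq\max|\Gamma_{ab}(e_s)|$. Then $v(\lambda,\cdot)=\lambda f$ for $\lambda\geq0$, and $v(\lambda,\cdot)=\lambda M$ for $\lambda<0$. So $\omega=\omega_f$.

Fix $z=\eps^{1/j}$ with $\eps$ small. At $u=0,\eps,2\eps$, the function $f$ equals $0$, $\eps^\theta/2$, $2\eps^\theta/3$. Hence $\omega(\sqrt2\,\eps)\geq\eps^\theta/6$. In the other direction,
\[
\partial_uf=\frac{y^{2+i/j}}{(u+y)^2}\,,\qquad\partial_zf=z^{i-1}\left(i\,\frac{uy}{u+y}+j\,\frac{u^2y}{(u+y)^2}\right).
\]
As functions of $(u,y)$, the first expression and the bracket are $C^1$ on the closed quadrant minus the origin, and are homogeneous of degrees $i/j$ and $1$. They are therefore $(i/j)$--H\"older and Lipschitz, respectively. Since $y$ is a Lipschitz function of $z$, the gradient of $f$ is $(i/j)$--H\"older on $\Pi$. Thus $\omega(\eps)=O(\eps^\theta)$, and the exponent of this game is $\theta$.\qed

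\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
The upper bound in (i) is Theorem~\ref{th:upper} with $w=v=0$ and $M=1$. For the lower bounds, let $\lambda=(-1,1)/\sqrt2$ and $\pi=(1/2,1/2)$, and note that $d_T\geq|\ip{\lambda}{\overline\bm_T}|$.

First let $\eta\equiv\pi$ and let Nature toss fair coins. Whatever the Player does, the variables $\sqrt2\ip{\lambda}{\bm_t}=(a_t-b_t)(2s_t-1)$ are i.i.d., and take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Hence $\E[d_T]\geq c/\sqrt T$ by the central limit theorem.

For the other bounds we use the distributions $\bQ_\zeta$ of Appendix~\ref{app:cube}, with $h=\|h\|\lambda$. Nature now uses its knowledge of $\zeta$, and plays $b_t=\ind{\chi_\zeta(x_t)=-1}$. Then $\chi_\zeta(x_t)(a_t-b_t)=\ind{a_t\neq b_t}$ and $\ip{\lambda}{\eta_\zeta(x_t)}=\|h\|\chi_\zeta(x_t)$. So, on average over $\zeta$,
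\begin{equation}\label{eq:mistakes}
\E[d_T]\geq\E\ip{\lambda}{\overline\bm_T}=\frac{\|h\|}T\sum_{t\leq T}\Prob(a_t\neq b_t)\,.
\end{equation}

\textbf{Parts (i) and (iii).} Take $J=\lceil(2T)^{1/n}\rceil$. With probability at least $1/2$, the context $x_t$ falls in a cell not visited before. On this event, the sign of the cell is still fair given $(H_{t-1},x_t)$, so $a_t\neq b_t$ with probability $1/2$. By~\eqref{eq:mistakes}, $\E[d_T]\geq\|h\|/4$. For (i), take $\|h\|=c_0J^{-\beta}$. This is of order $T^{-\beta/n}$, and $\pi\pm h\in\Pi$ for large $T$. For (iii), we only need $\pi\pm h\in\cP(\cS)$, and we take $\|h\|=1/\sqrt2$.

\textbf{Part (ii).} Use~\eqref{eq:scale} with $\|h\|=\kappa\eps_T$, and let $W_t=\bigl((x_i,s_i)_{i<t},\overline\bm_{t-1}\bigr)$. For $t\leq T$, the average $\overline\bm_{t-1}$ takes at most $(2T)^2$ values. Hence $I(\zeta;W_t)\leq T\|h\|^2/\alpha+2\ln(2T)$. By Lemma~\ref{lem:info}, $Y_t=\E[\chi_\zeta(x_t)\mid W_t,x_t]$ satisfies
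\[
\E[Y_t^2]\leq\frac{2\kappa^2}\alpha+\frac{4\ln(2T)}{J^n}\leq\frac14
\]
for $\kappa$ small and $T$ large. For a strategy of plug-in type, $a_t$ is independent of $\zeta$ given $(W_t,x_t)$. Therefore $\Prob(a_t\neq b_t)\geq(1-\E|Y_t|)/2\geq1/4$, and~\eqref{eq:mistakes} gives $\E[d_T]\geq\kappa\eps_T/4$.
\end{proof}

\end{document}
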